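# LOW-RANK BINARY QUADRATIC PROGRAMMING IN NEAR-LINEAR TIME UNDER GAUSSIAN PERTURBATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cell enumeration takes about $n^r$ steps to compute the distance $\delta$ between $\{-1,1\}^n$ and an $r$-dimensional affine subspace, or to solve a concave binary quadratic program of rank $r$. We show that the exponent drops to one when arbitrary normalized data receive independent Gaussian noise of standard deviation $\sigma$. A deterministic algorithm using $n\,(r\log n/(\sigma\eta))^{O(r)}$ arithmetic operations finds an exact optimal solution with probability at least $1-\eta$ over the noise. This holds for $\delta$ when the parametrization of the subspace is perturbed, for factored rank-$r$ programs of any signature when the linear term is perturbed, and for homogeneous concave programs when the factor is perturbed. For $\delta$ and the concave programs, a second algorithm is always correct and, with the same probability, has exponent $(r+3)/4$. Under the randomized Strong Exponential Time Hypothesis, near-linear algorithms for a perturbed linear term need a factor $\sigma^{-\Omega(r)}$, and no exponent below $r/4$ is possible if the noise is only assumed to have bounded density.

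**Key words.** Binary quadratic programming; duality gap; cell enumeration; smoothed analysis; variable fixing.

**AMS subject classifications.** 90C09, 90C20, 68Q25

## 1. Introduction.

We study the exact solution of the binary quadratic program

$$(P)\qquad \min_{x\in\{-1,1\}^n} f(x)=x^TQx+2c^Tx$$

when the symmetric matrix $Q$ has small rank. We also study the related task of computing

$$\delta=\operatorname{dist}(\{-1,1\}^n,C)$$

for an affine subspace $C$ of small dimension $r$.

The distance $\delta$ comes from the duality theory of $(P)$. Let $v(P)$ be the optimal value, $v(D)$ the Lagrangian bound, $\lambda^*$ the optimal multiplier, and $Q^*=Q+\operatorname{diag}(\lambda^*)$. Extending work of Malik et al. [13], Sun, Liu, Li and Gao [17] proved that $v(P)\ge v(D)+\xi\delta^2$. Here $C=\{x\mid Q^*x=-c\}$ and $\xi$ is the least positive eigenvalue of $Q^*$. They compute $\delta$ by listing the $O(n^r)$ cells of a hyperplane arrangement, and identify this cost as the obstacle to using their bound.

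The same enumeration underlies the polynomial algorithms for concave programs of fixed rank [1, 9] and for $L_1$ principal components [14]. In the worst case the exponent cannot be expected to stay bounded. The concave problem is W[1]-hard with respect to the rank [8]; see [10] for an account of independent proofs and of running time lower bounds. If $Q$ may have a positive eigenvalue, rank one already contains the partition problem.

We therefore turn to smoothed analysis [16], in which arbitrary data are perturbed at random. Kelner and Nikolova [12] obtained smoothed polynomial bounds for low-rank quasi-concave minimization, with an exponent that grows with the rank. Rounding combined with the isolation lemma of Beier and Vöcking [3] has the same feature. Near-linear time is known for random knapsack problems [2], where a linear relaxation locates the few undecided variables. We know of no earlier exact algorithm for the models below whose exponent is independent of $r$.

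Let $1\le r\le n$, $n\ge3$, $0<\sigma\le1$ and $0<\eta\le1/2$. Let $\bar b\in\mathbb R^n$, and let $\bar A\in\mathbb R^{n\times r}$ have rows of Euclidean norm at most one. Obtain $\tilde b$ and $\tilde A$ by adding independent $N(0,\sigma^2)$ variables to all entries. We consider four models.

- **(I)** Problem $(P)$ with $Q=\frac1n\bar AJ\bar A^T$ and $c=\tilde b$, where $J$ is any symmetric matrix with $\|J\|\le1$.
- **(II)** Problem $(P)$ with $Q=-\frac1n\tilde A\tilde A^T$ and $c=0$.
- **(III)** Finding a vertex nearest to $C=\{\tilde b+\tilde Az\mid z\in\mathbb R^r\}$, where $\|\bar b\|_\infty\le1$.
- **(IV)** Finding a vertex nearest to $C=\{\tilde Az\mid z\in\mathbb R^r\}$.

An algorithm receives the instance in this factored form, together with $\sigma$ and $\eta$. It does not know the means of the perturbed entries. Arithmetic operations, comparisons and square roots have unit cost.

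We obtain three results. First, all four problems can be solved exactly, with probability at least $1-\eta$, in

$$n\left(\frac{r\log n}{\sigma\eta}\right)^{O(r)} \tag{1.1}$$

operations, with an absolute constant in the exponent. For fixed $\sigma$ and $\eta$, this is $n^{1+o(1)}$ when $r=o(\log n/\log\log n)$, and it is polynomial when $r=O(\log n/\log\log n)$. This algorithm does not certify its answer. Second, for (II)–(IV), and for (I) with $J\preceq0$, an algorithm that is always correct meets the same bound, with the same probability, with the leading factor $n$ replaced by $n^{(r+3)/4}$. Third, under the randomized Strong Exponential Time Hypothesis (SETH), the factor $\sigma^{-\Omega(r)}$ is necessary in model (I), and Gaussian noise cannot be replaced there by arbitrary noise of bounded density.

The main difficulty is that noise need not make the averaged problem nondegenerate. For a uniformly random subspace, all directions are equally good on average, and the optimum is selected by fluctuations alone, as in the Gaussian Hopfield model [4]. We show that near-optimal solutions nevertheless form few clusters at every scale. We then construct low-degree approximations that are accurate enough to follow those clusters.

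Section 2 puts the four models in a common form. Section 3 bounds the number of clusters, and Section 4 gives the algorithms. The lower bounds are proved in Section 5, and Section 6 discusses the scope of the results.

## 2. Fields and perturbation models.

In this section we attach a point of $\mathbb R^r$ to each binary vector and collect the properties of the models used later. All four problems will be written with the objective

$$f(x)=-\frac1n x^TAHA^Tx-2(b+At)^Tx, \tag{2.1}$$

where $H$ is a symmetric $r\times r$ matrix and $t\in\mathbb R^r$. Let $f^*$ be the minimum over $\{-1,1\}^n$. Denote the rows of $M=(b,A)$ by $m_i=(b_i,a_i)$, and put

$$u(w)=b+Aw,\qquad \omega(x)=\frac1nHA^Tx+t.$$

We call $\omega(x)$ the *field* of $x$. Note that $\nabla f(x)=-2u(\omega(x))$. We write $x^I$ for $x$ with the coordinates in $I$ reversed, and set $\operatorname{sign}(0)=1$.

**Lemma 1.** *Suppose that $\|a_i\|\le1$ for all $i$ and $\|H\|\le\Lambda$. For $x\in\{-1,1\}^n$, let $\bar\omega=\omega((x+x^I)/2)$. Then*

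$$f(x^I)-f(x)=4\sum_{i\in I}x_iu_i(\bar\omega),\qquad \|\bar\omega-\omega(x)\|\le\frac{\Lambda|I|}{n}. \tag{2.2}$$

*In particular, every minimizer $x^*$ satisfies*

$$x_i^*u_i(\omega(x^*))\ge-\Lambda/n,\qquad i=1,\dots,n. \tag{2.3}$$

*Proof.* The increment of a quadratic function along a segment is its gradient at the midpoint applied to the segment. This gives the identity, and the inequality follows from the definition of $\omega$. For (2.3), take $I=\{i\}$. □

From now on, let

$$\kappa=r\log^2n,\qquad \alpha=\frac{\sigma}{4\sqrt\kappa},\qquad \Lambda=\frac{1}{\alpha^6\eta}.$$

Thus $\Lambda\ge\kappa$, and (1.1) is $n\Lambda^{O(r)}$. Instances of bounded size can be solved by exhaustive search. We may therefore assume that $n$, and hence $\Lambda$, exceeds any given absolute constant. We also assume $n>\Lambda^{11}$; the other case is treated separately in Theorems 2 and 3.

An event is *negligible* if its probability is at most $\exp(-c_0\kappa)$ for an absolute constant $c_0>0$. A union of $n^{O(r)}$ negligible events is negligible. We use the standard Chernoff, Bernstein and sub-Gaussian inequalities [19].

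**Proposition 1.** *Each of (I)–(IV) is equivalent to minimizing (2.1), where $H$ and $t$ are functions of $M$ and the following hold.*

(i) *The rows $m_i$ are independent Gaussian vectors with a known common covariance $\Gamma$, and $\|\Gamma\|\le1$. Thus each $u_i(w)$ has standard deviation $\operatorname{sd}(w)=\|\Gamma^{1/2}(1,w)\|$.*

(ii) *There is a set $\mathcal G$, with membership testable in $nr^{O(1)}$ operations, such that $M\notin\mathcal G$ is negligible. For $M,M'\in\mathcal G$,*

$$\|a_i\|\le1,\quad \|H\|+\|t\|\le\Lambda,\quad \|H-H'\|+\|t-t'\|\le\frac\Lambda n\sum_i\|m_i-m_i'\|.$$

(iii) *If $M\in\mathcal G$, every minimizer satisfies $\operatorname{sd}(\omega(x^*))\ge2/\Lambda$.*

*Proof.* In (I), take $b=-c$, $A=\bar A$, $H=-J$ and $t=0$. Let $\mathcal G$ consist of the matrices with $A=\bar A$. Here $\operatorname{sd}(w)=\sigma$, and all claims hold.

In the other models, put $R=2\sqrt\kappa$ and $A=\tilde A/R$. Take $b=\tilde b$ in (III) and $b=0$ otherwise. Define $\mathcal G$ by

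$$\|a_i\|\le1,\qquad |b_i|\le R,\qquad A^TA\succeq\alpha^2nI,$$

together with $b=0$ in (II) and (IV). The first two conditions fail negligibly by Gaussian tail bounds. For the third, project $\tilde A$ onto an $(n-r)$-dimensional subspace orthogonal to the columns of $\bar A$. The result is $\sigma$ times a standard Gaussian matrix. The least singular value of that Gaussian matrix is at least $\sqrt{n-r}-\sqrt r-\sqrt n/4\ge\sqrt n/2$, except with probability $\exp(-n/32)$ [7].

In (II), take $H=I$ and $t=0$. In (III) and (IV), take

$$H=n(A^TA)^{-1},\qquad t=-HA^Tb/n.$$

Then $AHA^T/n$ is the projector onto the range of $A$, and $\operatorname{dist}(x,C)^2-f(x)$ is constant on $\{-1,1\}^n$. On $\mathcal G$ we have $\|H\|\le\alpha^{-2}$ and $\|t\|\le R\alpha^{-2}$. With $\Delta=\frac1n\sum_i\|m_i-m_i'\|$, the identity $H-H'=H(H'^{-1}-H^{-1})H'$ gives

$$\|H-H'\|\le2\alpha^{-4}\Delta,\qquad \|t-t'\|\le4R\alpha^{-4}\Delta.$$

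This proves (ii).

In (III), $\operatorname{sd}(w)\ge\sigma$. In (II) and (IV), $\operatorname{sd}(w)=2\alpha\|w\|$ and $H\succeq I$. The sign vector $x$ of the first column of $A$ satisfies $\|A^Tx\|\ge\sum_ia_{i1}^2\ge\alpha^2n$. Hence

$$\alpha^4n\le-f^*=\omega(x^*)^TA^Tx^*\le n\|\omega(x^*)\|,$$

which proves (iii). □

On $\mathcal G$, all fields lie in $[-\Lambda,\Lambda]^r$. Subdivide this set repeatedly into $2^r$ equal closed boxes. Define the *size* $s$ of a box $B$ as $r$ times its side length, so that its diameter is at most $s$. Let $w_B$ be its center. We use only the sizes in the range

$$\Lambda^2/n\le s\le\Lambda^{-8}, \tag{2.4}$$

the largest of which is denoted by $s_0$. There are $\Lambda^{O(r)}$ boxes of size $s_0$ and $n^{O(r)}$ boxes in all.

A box is *regular* if $\operatorname{sd}\ge1/\Lambda$ at its center and at the centers of its ancestors of size at most $s_0$. The function $\operatorname{sd}$ is 1-Lipschitz. Thus, on $\mathcal G$, every box containing the field of a minimizer is regular.

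**Lemma 2.** *Except on a negligible event, all regular boxes satisfy*

$$\#\{i:|u_i(w_B)|\le\tau\}\le4\Lambda n\tau\qquad\text{for all }\tau\ge1/n. \tag{2.5}$$

*Proof.* The density of $u_i(w_B)$ is at most $\Lambda/2$, so the count has mean at most $\Lambda n\tau$. It exceeds $2\Lambda n\tau$ with probability at most $\exp(-\Lambda/3)$. Take a union bound over the boxes and over $\tau=2^j/n\le1$, and use monotonicity. □

Let $\mathcal G_1$ be the subset of $\mathcal G$ on which (2.5) holds for all regular boxes. For a fixed regular box, we shall write

$$y_i=u_i(w_B),\qquad q=\frac{\Gamma(1,w_B)}{\operatorname{sd}(w_B)^2},\qquad m_i=m_i^\perp+y_iq. \tag{2.6}$$

Then $q^T(1,w_B)=1$ and $\|q\|\le\Lambda$. Moreover, $m_i^\perp$ and $y_i$ are jointly Gaussian and uncorrelated, hence independent.

## 3. Clusters of near-optimal solutions.

In this section we show that the fields of near-optimal solutions meet few boxes. The tolerance that corresponds to size $s$ is

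$$E_s=\sqrt n\,s^{3/2}.$$

A regular box $B$ of size $s$ is *occupied* if some binary $x$ satisfies

$$f(x)\le f^*+E_s,\qquad \|\omega(x)-w_B\|\le2s. \tag{3.1}$$

### 3.1. Stretching the data.

We move the hyperplanes $u_i=0$ slightly away from $w_B$. This hardly changes the distribution of the data, but it favors binary vectors whose field is close to $w_B$. The device of making many small changes with a bounded joint likelihood ratio is familiar from lower bounds on fluctuations; see Chatterjee [5].

Fix a regular box of size $s$. Let $\psi$ be the continuous odd function that equals $1$ on $[s,\Lambda^{-4}]$, vanishes on $[2\Lambda^{-4},\infty)$, and is linear on $[0,s]$ and on $[\Lambda^{-4},2\Lambda^{-4}]$. Define $TM$ to have rows

$$m_i'=m_i+\epsilon\psi(y_i)q,\qquad \epsilon=\Lambda^{-2}\sqrt{s/n}.$$

**Lemma 3.** *For every Borel set $\mathcal E$,*

$$\Pr(TM\in\mathcal E)\le2\Pr(M\in\mathcal E)+\exp(-c_0\kappa).$$

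*Proof.* The map $T$ fixes $m_i^\perp$ and replaces $y_i$ by $y_i+\epsilon\psi(y_i)$. This is an increasing bijection, since $\epsilon|\psi'|\le1/2$. Let $\phi_i$ be the density of $y_i$, with mean $\mu_i$ and standard deviation $\varsigma\ge1/\Lambda$. A change of variables gives

$$\Pr(M\in\mathcal E)=\mathbb E\big[\mathbf 1_{\mathcal E}(TM)\,\mathcal R\big],\qquad \mathcal R=\prod_i\frac{\phi_i(y_i+\epsilon\psi(y_i))}{\phi_i(y_i)}\,(1+\epsilon\psi'(y_i)).$$

It suffices to show that $\mathcal R<1/2$ is negligible.

Put $X_i=\psi'(y_i)$ and $Y_i=\psi(y_i)(y_i-\mu_i)/\varsigma^2$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,

$$\log\mathcal R\ge\epsilon\sum_i(X_i-Y_i)-\epsilon^2\sum_iX_i^2-\tfrac12\epsilon^2n\Lambda^2.$$

Integration by parts gives $\mathbb EX_i=\mathbb EY_i$. We have $|X_i|\le1/s$ and $\mathbb EX_i^2\le2\Lambda/s$, while $Y_i$ is sub-Gaussian with parameter $O(\Lambda)$. By (2.4), each of $\sum_iX_i$ and $\sum_iY_i$ is therefore within $\Lambda\sqrt{n/s}$ of its mean, except with probability $\exp(-\Omega(\Lambda))$. By (2.5), $\sum_iX_i^2\le12\Lambda n/s$. Outside a negligible event, we obtain

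$$\log\mathcal R\ge-2\Lambda^{-1}-12\Lambda^{-3}-\Lambda^{-2}>-\log2.\qquad\square$$

### 3.2. The number of occupied boxes.

**Theorem 1.** *In each of the models (I)–(IV), and for each size $s$ in (2.4), the expected number of occupied boxes of size $s$ is at most $\Lambda^{O(r)}$.*

*Proof.* Call a binary vector $x$ *isolated* if

$$f(x^I)>f(x)\quad\text{whenever}\quad \Lambda^2ns\le|I|\le\Lambda^{-6}n. \tag{3.2}$$

For a regular box $B$ of size $s$, let $\mathcal E_B$ be the set of data in $\mathcal G_1$ for which there is an isolated $x$ such that

- $\|\omega(x)-w_B\|\le3s$, and
- $x$ differs from $\operatorname{sign}u(w_B)$ in at most $21\Lambda ns$ coordinates.

We first prove that

$$M,\,TM\in\mathcal G_1\ \text{ and }\ B\text{ occupied for }M\quad\Longrightarrow\quad TM\in\mathcal E_B. \tag{3.3}$$

Take $x$ as in (3.1). By Lemma 1, for $|I|\le\Lambda^{-6}n$,

$$\Big|f(x^I)-f(x)-4\sum_{i\in I}x_iy_i\Big|\le4|I|\Big(2s+\frac{\Lambda|I|}n\Big)\le8|I|\Lambda^{-5}. \tag{3.4}$$

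Put $j=\lceil ns/\Lambda\rceil\le2ns/\Lambda$. If $j$ indices had $x_iy_i<-5s$, then by (3.4) reversing them would decrease $f$ by at least $4js\ge4ns^2/\Lambda>E_s$. This contradicts (3.1). Hence, by (2.5), the set $W=\{i:x_iy_i<s\}$ satisfies

$$|W|\le20\Lambda ns+j\le21\Lambda ns. \tag{3.5}$$

We use primes for quantities belonging to $TM$. By (2.5), at most $8\Lambda^{-3}n$ rows move, so $\frac1n\sum_i\|m_i'-m_i\|\le8\epsilon\Lambda^{-2}$. Proposition 1(ii) then yields

$$\|\omega'(z)-\omega(z)\|\le16\epsilon/\Lambda\qquad\text{for all }z\in[-1,1]^n. \tag{3.6}$$

In particular, $\|\omega'(x)-w_B\|\le3s$. Since $T$ preserves the signs of the $y_i$, (3.5) gives the second requirement in the definition of $\mathcal E_B$. It remains to show that $x$ is isolated for $f'$.

Let $d=|I|$ lie in the range (3.2). Then

$$E_s=\epsilon\Lambda^2ns\le\epsilon d,\qquad |W|\le21d/\Lambda.$$

The midpoint field in Lemma 1 satisfies $\|\bar\omega-w_B\|\le2\Lambda^{-5}$. Using (2.6) and (3.6), we get

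$$u_i'(\bar\omega')-u_i(\bar\omega)=a_i'^T(\bar\omega'-\bar\omega)+\epsilon\psi(y_i)\,q^T(1,\bar\omega)=\epsilon\psi(y_i)+O(\epsilon/\Lambda).$$

Let $d_1$ be the number of $i\in I$ with $s\le x_iy_i\le\Lambda^{-4}$. The quantity $x_i\psi(y_i)$ equals $1$ for these indices, is nonnegative outside $W$, and is always at least $-1$. Applying (2.2) to both instances gives

$$f'(x^I)-f'(x)\ge f(x^I)-f(x)+4\epsilon d_1-O(\epsilon d/\Lambda). \tag{3.7}$$

If $d_1\ge d/2$, the right side is positive, because $f(x^I)-f(x)\ge-E_s\ge-\epsilon d$.

If $d_1<d/2$, at least $d/3$ indices in $I$ have $x_iy_i>\Lambda^{-4}$. Applying (3.1) and (3.4) to $I\cap W$ gives

$$4\sum_{i\in I\cap W}x_iy_i\ge-E_s-8d\Lambda^{-5}.$$

We now apply (3.4) to $I$ and use $\epsilon\le s\le\Lambda^{-8}$ to obtain

$$f(x^I)-f(x)\ge\tfrac43d\Lambda^{-4}-\epsilon d-16d\Lambda^{-5}\ge d\Lambda^{-4}.$$

The right side of (3.7) is again positive. This proves (3.3).

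By Lemma 3, the event $TM\notin\mathcal G_1$ is negligible. A second use of Lemma 3, with (3.3), gives

$$\mathbb E\,\#\{B\text{ occupied}\}\le2\,\mathbb E\,\#\{B:M\in\mathcal E_B\}+1.$$

We bound the last count for every $M$. Suppose that $M\in\mathcal E_{B_1}\cap\mathcal E_{B_2}$, where $B_1$ and $B_2$ lie in the same box of size $s_0$. Let $x^1,x^2$ be the corresponding isolated vectors. By (2.5), the sign vectors of $u$ at the two centers differ in at most $4\Lambda^{-7}n$ coordinates. Thus $x^1$ and $x^2$ differ in at most $46\Lambda^{-7}n\le\Lambda^{-6}n$ coordinates.

Each of $x^1,x^2$ cannot be strictly better than the other, so by (3.2) they differ in fewer than $\Lambda^2ns$ coordinates. It follows that $\|w_{B_1}-w_{B_2}\|\le6s+2\Lambda^3s$. Hence each of the $\Lambda^{O(r)}$ boxes of size $s_0$ contains at most $\Lambda^{O(r)}$ boxes $B$ with $M\in\mathcal E_B$. □

**Corollary 1.** *Let $\beta\ge1$. The expected number of regular boxes of size $s$ for which some binary $x$ satisfies*

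$$f(x)\le f^*+\beta^{3/2}E_s,\qquad \|\omega(x)-w_B\|\le\beta s$$

*is at most $\Lambda^{O(r)}\beta^r$.*

*Proof.* If $\beta s>s_0$, this bounds the number of all boxes of size $s$. Otherwise, each such box has an ancestor with size in $[\beta s,2\beta s)$. That ancestor is occupied and contains at most $(2\beta)^r$ boxes of size $s$. □

## 4. Computation of δ and of optimal solutions.

To use Theorem 1, we must estimate the best objective value associated with a box to within about $E_s$. Evaluation at the center is accurate only to about $ns^2$, which is larger by the factor $\sqrt{ns}$. In this section we first close that gap and then give the two algorithms.

### 4.1. Low-degree approximation.

Let

$$\Phi(w)=\sum_i|u_i(w)|=\max_{x\in\{-1,1\}^n}u(w)^Tx.$$

We replace the absolute values by polynomials whose errors have almost zero mean. The construction uses the Legendre kernels of nonparametric estimation [18].

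Fix a regular box of size $s$. Let $B^+$ be the ball of radius $2s$ about $w_B$, and put $\tau=3s$. Call row $i$ *near* if $|y_i|\le\tau$, and *far* otherwise. On $\mathcal G$, the function $u_i$ of a far row has constant sign on $B^+$. On $\mathcal G_1$, there are at most $12\Lambda ns$ near rows.

Let $\ell=\lfloor\log n\rfloor$, and let $P_j$ be the Legendre polynomials, so that $|P_j|\le1$ on $[-1,1]$. For $|y|,|h|\le\tau$, define

$$K(y,z)=\sum_{j<\ell}\frac{2j+1}{2\tau}P_j(y/\tau)P_j(z/\tau),\qquad p(y,h)=\int_{-\tau}^{\tau}K(y,z)\,|z+h|\,dz.$$

Thus $p(\cdot,h)$ is the orthogonal projection of $|\cdot+h|$ onto the polynomials of degree below $\ell$ in $L^2[-\tau,\tau]$. Since $p_{hh}=2K(y,-h)$, it is also a polynomial in $h$, of degree at most $\ell+1$. From $\ell^2\le\Lambda$ we obtain

$$|p|\le2\Lambda\tau,\qquad |p_h|\le\Lambda,\qquad |p_{hh}|\le\Lambda/\tau. \tag{4.1}$$

Set

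$$\rho(w)=q^T(1,w),\qquad h_i(w)=\frac{u_i(w)}{\rho(w)}-y_i=\frac{(m_i^\perp)^T(1,w)}{\rho(w)}.$$

Dividing by $\rho$ makes $h_i(w)$ independent of $y_i$; in model (I), $\rho\equiv1$. On $B^+$ we have $|\rho-1|\le2\Lambda s$. Hence $|h_i|\le\tau$ there for every near row, provided $M\in\mathcal G$. Define

$$\Phi_B(w)=\sum_{i\text{ far}}\operatorname{sign}(y_i)\,u_i(w)+\rho(w)\sum_{i\text{ near}}p(y_i,h_i(w)).$$

**Lemma 4.** *Except on a negligible event, $M\in\mathcal G_1$ and every regular box satisfies*

$$|\Phi(w)-\Phi_B(w)|\le2\Lambda^2E_s,\qquad \|\nabla^2\Phi_B(w)\|\le24\Lambda^2n\qquad(w\in B^+). \tag{4.2}$$

*Proof.* Let $M\in\mathcal G_1$. For a near row, $\rho\nabla h_i=a_i-(y_i+h_i)\nabla\rho$ has norm at most $2$. Both $\rho$ and $\rho h_i$ are affine in $w$, so the Hessian of $\rho\,p(y_i,h_i)$ is $\rho\,p_{hh}\nabla h_i\nabla h_i^T$. By (4.1), its norm is at most $2\Lambda/s$. Summing over the near rows proves the second inequality. The same estimates show that $\Phi$ and $\Phi_B$ are $O(\Lambda n)$-Lipschitz on $B^+$.

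Now fix $w\in B^+$. On $\mathcal G$ we have $\Phi(w)-\Phi_B(w)=\rho(w)\sum_iZ_i$, where

$$Z_i=\mathbf 1\{|y_i|\le\tau,\ |h_i|\le\tau\}\,\big(|y_i+h_i|-p(y_i,h_i)\big).$$

These variables are independent and bounded by $12\Lambda s$. Each is nonzero with probability at most $3\Lambda s$.

Conditionally on $h_i$, the variable $y_i$ has its Gaussian density $\phi_i$. Fourier inversion gives $|\phi_i^{(\ell)}|\le\ell!\,\Lambda^{\ell+1}$. On $[-\tau,\tau]$, the density is therefore within $\Lambda(\Lambda\tau)^\ell\le n^{-3}$ of its Taylor polynomial of degree $\ell-1$. That polynomial is orthogonal to $|\cdot+h_i|-p(\cdot,h_i)$. Consequently $|\mathbb EZ_i|\le n^{-3}$.

The variances sum to $O(\Lambda^3E_s^2)$, and $s\le E_s$. Bernstein's inequality gives

$$\Pr\Big(\Big|\sum_i(Z_i-\mathbb EZ_i)\Big|>\Lambda^2E_s\Big)\le\exp(-\Omega(\Lambda)).$$

Take a union bound over all regular boxes and over an $n^{-3}$-net of each $B^+$. The Lipschitz bounds and $E_s\ge1/n$ complete the proof. □

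With $g_B=\nabla\Phi_B$, define the approximate field and objective

$$\omega_B(w)=\frac1nHg_B+t,\qquad f_B(w)=-2\Phi_B+2(w-t)^Tg_B-\frac1ng_B^THg_B.$$

Put $\theta=\sqrt{E_s/n}\le s$ and $\bar E=\Lambda^7E_s$. We say that $B$ *passes at level* $\zeta$ if the following system has a solution:

$$w\in B,\qquad \|\omega_B(w)-w\|\le\Lambda^4\theta,\qquad f_B(w)\le\zeta. \tag{4.3}$$

**Lemma 5.** *Assume that $M\in\mathcal G_1$ and that (4.2) holds for a regular box $B$.*

(i) *If $B$ contains the field of a minimizer, it passes at level $f^*+\bar E$.*

(ii) *If $B$ passes at level $\zeta$, some binary $x$ has $f(x)\le\zeta+\bar E$ and $\|\omega(x)-w_B\|\le3\Lambda^4s$.*

*Proof.* Suppose that $w\in B$ and a binary $x$ satisfy

$$u(w)^Tx\ge\Phi(w)-\Lambda^2E_s. \tag{4.4}$$

Put $g=A^Tx$. For every unit vector $z$ we have $u(w+\theta z)^Tx\le\Phi(w+\theta z)$. By (4.2) and Taylor's formula,

$$\theta z^Tg\le\Phi(w+\theta z)-\Phi(w)+\Lambda^2E_s\le\theta z^Tg_B(w)+17\Lambda^2E_s.$$

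Thus

$$\|g-g_B(w)\|\le17\Lambda^2n\theta,\qquad \|\omega(x)-\omega_B(w)\|\le\Lambda^4\theta. \tag{4.5}$$

Since $f(x)=-2u(w)^Tx+2(w-t)^Tg-g^THg/n$, we have

$$f(x)-f_B(w)=2\big(\Phi_B(w)-u(w)^Tx\big)+(g-g_B)^T\big(2w-\omega(x)-\omega_B(w)\big).$$

If $w$ also satisfies the middle condition of (4.3), it follows that

$$|f(x)-f_B(w)|\le6\Lambda^2E_s+51\Lambda^6E_s\le\bar E. \tag{4.6}$$

For (ii), take a solution $w$ of (4.3) and $x=\operatorname{sign}u(w)$, and apply (4.5) and (4.6).

For (i), take $x=x^*$ and $w=\omega(x^*)$. By (2.3), any row with $x_i^*u_i(w)<0$ has $|u_i(w)|\le\Lambda/n$, and so is near. Hence

$$\Phi(w)-u(w)^Tx^*\le24\Lambda^2s\le\Lambda^2E_s.$$

This is (4.4). Now (4.5) gives the middle condition of (4.3), and (4.6) gives the last. □

### 4.2. The near-linear algorithm.

We use the following result of Renegar [15]. Given $k$ real polynomials of degree at most $d$ in $r$ variables, where $k,d\ge2$, all sign vectors that they realize can be listed in $(kd)^{O(r)}$ arithmetic operations and comparisons.

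After squaring the norm and clearing powers of $\rho>0$, system (4.3) consists of $2r+2$ polynomial inequalities of degree $O(\log n)$. It can therefore be formed and decided in $n\Lambda^{O(r)}$ operations.

The algorithm refines only boxes that remain competitive, as in optimistic optimization of random functions [11]. Start with all regular boxes of size $s_0$, and repeat the following steps.

1. Find the least integer multiple $\zeta$ of $\bar E$ at which some current box passes.
2. Keep the boxes that pass at level $\zeta+2\bar E$.
3. If $s\ge2\Lambda^2/n$, replace each kept box by its regular children. Otherwise stop, and for each kept box output the face of the cube given by $x_i=\operatorname{sign}(y_i)$ for all far rows $i$.

Since $\big|f^*+2\|b\|_1\big|\le2\Lambda n$ on $\mathcal G$, Step 1 takes $O(\log n)$ rounds of bisection.

**Proposition 2.** *With probability at least $1-1/\Lambda$, this procedure takes $n\Lambda^{O(r)}$ operations and outputs $\Lambda^{O(r)}$ faces, each of dimension at most $24\Lambda^3$, whose union contains every minimizer.*

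*Proof.* Work on the event of Lemma 4. Suppose that the field of each minimizer lies in a current box, which is true initially. Lemma 5 gives

$$f^*-\bar E\le\zeta\le f^*+2\bar E.$$

By Lemma 5(i), the boxes containing these fields are kept, so the supposition holds at the next size.

By Lemma 5(ii), each kept box has a binary $x$ with $f(x)\le f^*+5\bar E$ and $\|\omega(x)-w_B\|\le3\Lambda^4s$. It is therefore counted by Corollary 1 with $\beta=\Lambda^5$. There are $O(\log n)$ sizes. By Markov's inequality, at most $\Lambda^{O(r)}$ boxes are kept in total, except with probability $1/(2\Lambda)$.

At the last size there are at most $12\Lambda ns\le24\Lambda^3$ near rows. If $\omega(x^*)\in B$ and row $i$ is far, then $u_i(\omega(x^*))$ has the sign of $y_i$ and absolute value greater than $\Lambda/n$. By (2.3), $x_i^*=\operatorname{sign}(y_i)$. □

**Theorem 2.** *For each of the models (I)–(IV), a deterministic algorithm uses at most*

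$$n\left(\frac{r\log n}{\sigma\eta}\right)^{O(r)}$$

*operations and returns an exact optimal solution with probability at least $1-\eta$ over the noise. In (III) and (IV), it thereby computes $\delta$.*

*Proof.* If $n>\Lambda^{11}$, run the above procedure, stopping it if it exceeds the bounds of Proposition 2. If $n\le\Lambda^{11}$, use the whole cube as the only face. In both cases it remains to treat $\Lambda^{O(r)}$ faces, each with a set $I$ of $k\le\Lambda^{11}$ free variables.

Suppose first that $H\succeq0$, and let $x^*$ be a minimizer in the face. By concavity,

$$f(x)\le f(x^*)-2u(\omega(x^*))^T(x-x^*).$$

Replacing $x_i^*$ by $\operatorname{sign}u_i(\omega(x^*))$ for all $i\in I$ therefore preserves optimality. It suffices to list the sign vectors of the $k$ affine functions $u_i$, $i\in I$, and evaluate the resulting $\Lambda^{O(r)}$ points.

Only model (I) remains, for which we use the isolation and rounding argument of [3]. Put $\gamma=\sigma/(\Lambda n)$. Conditionally on the other coefficients,

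$$\min_{x_i=1}f-\min_{x_i=-1}f$$

equals $4c_i$ plus a constant. It lies in $[-\gamma,\gamma]$ with probability at most $\gamma/\sigma$. Thus, with probability at least $1-1/\Lambda$, every binary point within $\gamma$ of the optimal value is optimal.

On a face, $f$ is an affine function plus $g^TJg/n$, where $g=\sum_{i\in I}x_ia_i$. In this last term only, round the coordinates of each $a_i$ toward zero to multiples of $\sigma/(4\Lambda k^2r)$. The objective changes by at most $\gamma/2$. The rounded partial sums take $\Lambda^{O(r)}$ values. Dynamic programming, which stores the least affine cost for each value, then finds a point within $\gamma$ of the minimum on the face.

Return the best point found over all faces. The failure probability is at most $2/\Lambda\le\eta$. □

**Example 1.** Take $\bar A=0$ and $\sigma=1$ in (IV). Then $C$ is a uniformly random $r$-dimensional subspace, and $\mathbb E\Phi(w)$ depends only on $\|w\|$. The averaged problem gives no information about the direction of the optimal field. Theorem 2 nevertheless finds a nearest vertex in $n(r\log n)^{O(r)}$ operations, with probability at least $1-1/\log n$ for large $n$.

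### 4.3. An algorithm that is always correct.

The preceding algorithm relies on (4.2) without verifying it. When $\delta$ is to be used in a lower bound, a guaranteed answer may be required. Theorem 1 also applies to a simpler search that provides one.

**Theorem 3.** *Consider (II)–(IV), or (I) with $J\preceq0$. There is a deterministic algorithm that always returns an optimal solution and, with probability at least $1-\eta$, uses at most*

$$n^{(r+3)/4}\left(\frac{r\log n}{\sigma\eta}\right)^{O(r)}$$

*operations.*

*Proof.* If $n\le\Lambda^{11}$ or $M\notin\mathcal G$, use full cell enumeration. Otherwise run the procedure of Section 4.2, replacing Steps 1 and 2 by the following rule.

Let $k_B$ be the number of near rows of $B$, and put

$$x^B=\operatorname{sign}u(w_B),\qquad d_B=s+2\Lambda k_B/n.$$

If $\omega(x^*)\in B$, then by (2.3) the vectors $x^*$ and $x^B$ differ only on near rows. Since $x_i^By_i\ge0$, Lemma 1 gives

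$$\|\omega(x^B)-w_B\|\le d_B,\qquad f(x^B)-4k_Bd_B\le f^*.$$

Discard $B$ if the first inequality fails, or if $f(x^B)-4k_Bd_B$ exceeds $f(x^{B'})$ for some current box $B'$. No box containing the field of a minimizer is discarded. Solving the final faces as in Theorem 2 therefore always gives an optimal solution.

On $\mathcal G_1$, we have $d_B\le25\Lambda^2s$ and $4k_Bd_B\le1200\Lambda^3ns^2$. Every kept box thus has $f(x^B)\le f^*+\Lambda^4ns^2$, and is counted by Corollary 1 with $\beta=\Lambda^3(ns)^{1/3}$. Comparing also with the total number of boxes, the expected number kept on this event is at most

$$\Lambda^{O(r)}\min\{(ns)^{r/3},s^{-r}\}.$$

Store with each box its near rows and the vector $\sum_ix_i^Bm_i$, which determines $f(x^B)$ and $\omega(x^B)$. A far row remains far, with the same sign, in every child. Hence the children of a box can be processed in $\Lambda^{O(r)}ns$ operations. Considering $s\le n^{-1/4}$ and $s\ge n^{-1/4}$ separately gives

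$$ns\min\{(ns)^{r/3},s^{-r}\}\le n^{(r+3)/4}.$$

The initial boxes and the final faces cost $n\Lambda^{O(r)}$ in expectation on $\mathcal G_1$. Markov's inequality completes the proof. □

## 5. The role of the noise.

In this section we show that both the size and the smoothness of the noise matter. Randomized SETH asserts that, for every $\varepsilon>0$, there is a $k$ for which $k$-SAT on $N$ variables has no bounded-error algorithm with running time $O(2^{(1-\varepsilon)N})$.

We assume it for our arithmetic model with access to uniform and Gaussian random numbers. The reduction tolerates an additive error of one in the objective. It therefore also applies, under the usual randomized SETH, to bit algorithms that receive the data rounded to $O(\log n)$ digits.

The encoding uses the Chinese remainder theorem, which Chen [6] used in a different way for geometric lower bounds under SETH.

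**Theorem 4.** *Assume randomized SETH. Fix $r$, $a\ge1$ and $a'\ge0$ with $4a+a'<r$. Neither of the following is possible with success probability $0.9$, even when $J\preceq0$:*

(i) *solving every instance of model (I) in time $O(n^a\sigma^{-a'})$;*

(ii) *solving, in time $O(n^a)$, every instance with $Q$ as in (I) and with independent coefficients $c_i$ whose densities are bounded by $r+1$.*

*Proof.* Consider a $k$-CNF formula on $N$ variables, and fix a large integer $m$. Constants in this proof may depend on $r,k,m$. After padding, split the variables into $rm$ equal blocks $(j,l)$, where $j\le r$ and $l\le m$. Put

$$Z=2^{N/(rm)},\qquad U=(2Z)^m,\qquad L=k(2Z)^k.$$

Choose distinct primes $p_{jl}\in[Z,2Z]$. A vector $z\in\mathbb Z^r$ assigns to block $(j,l)$ the last $\log_2Z$ bits of $z_j\bmod p_{jl}$. Every assignment arises from some $z\in\{0,\dots,U\}^r$.

For each set $S$ of $k$ blocks, let $p_S$ be the product of their primes, and define $d_S\in\mathbb Z^r$ by

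$$d_S^Tz=\sum_{(j,l)\in S}\frac{p_S}{p_{jl}}z_j.$$

Then $1\le\|d_S\|_1\le L$. The residue of $d_S^Tz$ modulo $p_{jl}$ determines $z_j\bmod p_{jl}$ for $(j,l)\in S$. Let $Y_S$ consist of the integers in $[0,LU]$ whose residues decode to an assignment satisfying all clauses contained in $S$.

To these $K_0=\binom{rm}{k}$ pairs, add $K_0$ copies of each coordinate vector, paired with $\{0,\dots,U\}$. Denote the resulting pairs by $(d_\nu,Y_\nu)$, for $\nu\le K=(r+1)K_0$. The formula is satisfiable exactly when some integer vector has $d_\nu^Tz\in Y_\nu$ for all $\nu$.

Set

$$e_\nu=\frac{d_\nu}{\|d_\nu\|},\qquad X_\nu=\frac{Y_\nu}{2LU\|d_\nu\|}\subset[0,\tfrac12],\qquad \theta=\frac1{8L^2U}.$$

Distinct points of $X_\nu$ are at least $4\theta$ apart. If the formula is satisfiable, some $w$ has $e_\nu^Tw\in X_\nu$ for every $\nu$.

Conversely, suppose that $\operatorname{dist}(e_\nu^Tw,X_\nu)<\theta$ for every $\nu$. The coordinate conditions put $2LUw$ within $1/(4L)$, in maximum norm, of an integer vector $z$. Then $\operatorname{dist}(d_\nu^Tz,Y_\nu)<1/2$ for every $\nu$, so the formula is satisfiable.

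Let $\chi(y)=\frac14-\frac12y^2$ for $|y|\le\frac12$, and $\chi(y)=\frac12(1-|y|)_+^2$ otherwise. Define

$$\varphi_\nu(y)=\theta^2\sum_{y'\in X_\nu}\chi\big((y-y')/\theta\big).$$

This function is continuously differentiable and supported in $(-1,1)$, and $|\varphi_\nu''|\le1$ almost everywhere.

Let $n$ be the least multiple of $K$ above $Z\theta^{-4}$. For each $\nu$, create $n/K$ rows with $a_i=e_\nu$. Draw their values $-b_i$ independently with density $\frac12(1+\varphi_\nu'')$ on $[-1,1]$. This density is at most one, and integration by parts gives

$$\mathbb E|y+b_i|=\tfrac12(y^2+1)-\tfrac12(|y|-1)_+^2+\varphi_\nu(y). \tag{5.1}$$

Use (2.1) with $t=0$ and $H=n(A^TA)^{-1}$. The coordinate rows ensure that $\|H\|\le r+1$. Minimizing $\|Aw\|^2-2u(w)^Tx$ over $w$ and $x$ in either order shows that

$$f^*=\min_wF(w),\qquad F(w)=\|Aw\|^2-2\Phi(w),$$

and the minimum is attained with $\|w\|\le r+1$. By (5.1),

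$$\mathbb EF(w)=-n+\frac nK\sum_\nu\Big[(|e_\nu^Tw|-1)_+^2-2\varphi_\nu(e_\nu^Tw)\Big].$$

If the formula is satisfiable, the minimum of this expression on the ball $\|w\|\le r+1$ is $-n-n\theta^2/2$. Otherwise it is larger by at least $n\theta^2/(2K)$.

For (i), add to each $b_i$ independent Gaussian noise of standard deviation $\sigma'=\theta/(10\sqrt K)$. The function (5.1) has second derivative between $0$ and $2$. Thus $\mathbb EF$ changes by at most $2n\sigma'^2=n\theta^2/(50K)$.

With or without this noise, sub-Gaussian concentration and a net give $|F-\mathbb EF|=O(\sqrt{n\log n})$ uniformly on the ball, with probability tending to one. This error is $o(n\theta^2)$, because $n\theta^2\ge\sqrt{nZ}$. Hence $f^*$, even to within one, decides satisfiability.

Divide the objective by $r+1$. Without the added noise, we have an instance of (ii). With it, conditioning on the original $b$ gives an instance of (I) with $\sigma=\sigma'/(r+1)$. Finally,

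$$n=O(Z^{4m+8k+1}),\qquad \sigma^{-1}=O(Z^{m+2k}),\qquad 2^N=Z^{rm}.$$

Put $\varepsilon=r-4a-a'>0$. The construction followed by either algorithm takes $Z^{(r-\varepsilon)(m+2k+1)}N^{O(1)}$ time. For $m$ large enough, this is $O(2^{(1-\varepsilon/(2r))N})$. The saving does not depend on $k$, which contradicts the hypothesis. □

## 6. Conclusion and discussions.

Under the Gaussian perturbations (I)–(IV), the search over about $n^r$ cells can be replaced, with high probability, by a search over a few small faces of the cube. For fixed $r$, $\sigma$ and $\eta$, the number and the dimension of these faces are polylogarithmic in $n$, and they can be found in near-linear time. Under randomized SETH, Theorem 4 shows that this has no analogue for general bounded densities, which are the usual assumption in smoothed discrete optimization [3].

Models (III) and (IV) perturb the subspace itself. We do not claim that the subspace determined by an optimal multiplier has such a distribution. Model (I), however, applies directly to a distance bound for a general problem $(P)$. Suppose that $\lambda$ depends only on $Q$, and that $Q+\operatorname{diag}(\lambda)\succeq0$ has an $r$-dimensional kernel $C$ and least positive eigenvalue $\xi$. Then

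$$v(P)\ge-\sum_i\lambda_i+\min_{x\in\{-1,1\}^n}\{\xi\operatorname{dist}(x,C)^2+2c^Tx\}.$$

Let the columns of $V$ be an orthonormal basis of $C$, and put $\mu=\xi n\max_i(VV^T)_{ii}$. If $c$ carries independent Gaussian noise of standard deviation $\sigma\mu$, division by $\mu$ turns this minimum into an instance of (I) with $J=-I$, up to a constant. Given $V$, Theorems 2 and 3 both compute it.

We have not optimized the constants in the exponent $O(r)$, and the algorithms are not practical as stated. It remains open whether an algorithm that is always correct can have an exponent of $n$ independent of $r$ under Gaussian noise.
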